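\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hL}{\widehat\Lambda}

\begin{document}
\title{\bf Functional single-index $k$NN regression without prior localisation of the index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform rate of Novo, Aneiros and Vieu for $k$-nearest neighbour ($k$NN) estimates in the functional single-index model requires every candidate direction to lie within a bandwidth of the true index. This paper shows that one such direction is enough, if the candidates are screened by a data-driven rule and the two-dimensional projections of the design are regular. With $M$ candidates and a link of unknown H\"older exponent $\beta$, the error at a curve $x$ is of order $(\Lambda^2\log(nM)/n)^{\beta/(2\beta+1)}$, where $\Lambda$ measures the leverage of $x$. This holds when $\beta>1/2$ or $\Lambda$ is subpolynomial, and it is minimax when $M$ is at least a power of $n$. For Gaussian curves, the one-dimensional rate is attainable for all candidate sets of polynomial size if and only if the centred curve $x$ belongs to the Cameron--Martin space.
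\end{abstract}

\section{Introduction}
Nonparametric regression on a functional covariate converges slowly, because few curves fall near any given one \citep{fv06}. Semiparametric models avoid this by letting the response depend on a low-dimensional summary of the curve. A basic example is the Functional Single-Index Model (FSIM) of \citet{fpv03} and \citet{ait08},
\begin{equation}\label{model}
Y=r(\ip{\theta_0}{X})+\varepsilon,\qquad \E(\varepsilon|X)=0,
\end{equation}
where $X$ and $\theta_0$ belong to a separable Hilbert space $\mathcal H$, and both $r$ and $\theta_0$ are unknown. The aim is to estimate $r_{\theta_0}(x)=r(\ip{\theta_0}{x})$ at a given curve $x$.

\citet{nav19} studied the $k$NN estimates $\hat r^*_{k,\theta}(x)$ computed along the directions $\theta$ of a set $\Theta_n$ of polynomial size. When $r$ is $\beta$-H\"older and the projections of $X$ have small-ball probabilities of linear order, their main theorem (Theorem 3.3 and Corollary 3.4) gives
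\begin{equation}\label{old}
\sup_{\theta\in\Theta_n}\ \sup_{k_{1,n}\le k\le k_{2,n}}|\hat r^*_{k,\theta}(x)-r_{\theta_0}(x)|
=O_{a.co.}\Big(\Big(\frac{k_{2,n}}{n}\Big)^{\beta}+\sqrt{\frac{\log n}{k_{1,n}}}\Big).
\end{equation}
It assumes that
\begin{equation}\label{loc}
\|\theta-\theta_0\|\le Cb_n\quad\text{for \emph{every} }\theta\in\Theta_n,
\end{equation}
where $b_n\asymp k_{2,n}/n$ is the largest bandwidth in use. So the index must be known in advance to the accuracy at which there is no further need to estimate it. Uniform rates have since been obtained for partially linear models \citep{nav21} and for conditional $U$-statistics of mixing data \citep{bou24}. We know of no version of (\ref{old}) that is free of (\ref{loc}).

Other work on an unknown index concerns either another loss or a more special design. \citet{chm11} obtain polynomial prediction rates for the FSIM, and \citet{gl07} optimal integrated risks in finite dimension. \citet{bms22} estimate the index for Gaussian curves. At a fixed point, \citet{gl08} adapt to both index and smoothness in the white noise model of fixed dimension. \citet{ls14} do so in regression on two covariates whose density is known or can be estimated. For linear functionals on unions of known convex classes, \citet{cl04} bound the minimax risk by a modulus of continuity. From these last three papers we borrow the idea of attaching an auxiliary estimate to each \emph{pair} of candidates. The difficulty here is to build such estimates, and to control them, when the design is infinite-dimensional, unknown and not smooth.

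This paper replaces ``every'' by ``some'' in (\ref{loc}). Section \ref{sec:model} introduces a rule for screening the directions. Section \ref{sec:asym} bounds the error uniformly over $k$ and over the retained directions, in terms of the \emph{best} element of $\Theta_n$. The bound is valid for any design. It gives the rate (\ref{old}) under a condition on pairs of projections, and some condition of this kind is necessary. No entropy assumption is made, and $\Theta_n$ may be of superpolynomial size. Section \ref{sec:data} selects $k$ without knowledge of $\beta$, proves a matching lower bound, and identifies, for Gaussian designs, the curves at which the one-dimensional rate is possible. Section \ref{sec:future} lists what remains open. Proofs are in the Appendix.

\section{The functional single-index model}\label{sec:model}
\subsection{Motivation}\label{sec:motiv}
Two obstacles appear when (\ref{loc}) is dropped. First, the estimate along a wrong direction is in general inconsistent. The supremum in (\ref{old}) must therefore be restricted to directions chosen from the data.

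Second, assumptions on one projection at a time cannot suffice. Let $e_1,e_2$ be orthonormal, $X=Ze_1$ with $Z$ uniform on $[-2,2]$, $x=e_2$, $r(u)=u$ and $\Theta_n=\{e_1,e_1+e_2\}$. Both directions satisfy $\PP(|\ip{\theta}{X-x}|\le h)=h/2$ for $h\le1$. The two choices of $\theta_0$ produce the same data, but $r_{\theta_0}(x)$ is $0$ for one and $1$ for the other. So no estimator is consistent in both cases.

Our tool is a linear estimate that is accurate whenever \emph{either} of two directions is right. If the two projections are independent, one may add the two $k$NN averages and subtract the overall mean of the responses. In general the weights have to be computed from the design, as follows.

\subsection{The statistics}
Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $n\ge3$. Let $\Theta_n$ have $M_n$ elements and put
\[
\ell_n=\log(nM_n).
\]
Throughout, $k$ is an integer in $[\ell_n,n]$. Write $d_\theta(x_1,x_2)=|\ip{\theta}{x_1-x_2}|$. Let $H_{k,\theta}$ be the $k$th smallest of the $d_\theta(X_i,x)$, and $\mathcal N_{k,\theta}=\{i:d_\theta(X_i,x)\le H_{k,\theta}\}$. The $k$NN estimate is
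\[
\hat r^*_{k,\theta}(x)=\sum_{i=1}^n w^{k,\theta}_iY_i,\qquad
w^{k,\theta}_i=\frac{K(d_\theta(X_i,x)/H_{k,\theta})}{\sum_jK(d_\theta(X_j,x)/H_{k,\theta})},
\]
with equal weights on $\mathcal N_{k,\theta}$ if the ratio is undefined.

Fix $\gamma\in(0,1)$ and let $q_k=\lceil \ell_n^{1-\gamma}k^\gamma\rceil\le k$. Call a pair $(i,j)$ \emph{close} for $(k,\theta)$ if $d_\theta(X_i,X_j)\le H_{q_k,\theta}$. Consider representations of a vector $\omega\in\mathbb R^n$ of the form
\begin{equation}\label{repr}
\omega=p+\sum_{(i,j)\text{ close}}c_{ij}(\mathbf e_i-\mathbf e_j),
\end{equation}
where $p$ is a probability vector supported on $\mathcal N_{k,\theta}$ and $(\mathbf e_i)$ is the canonical basis. Let $T_{k,\theta}(\omega)\in[0,\infty]$ be the infimum of $\sum|c_{ij}|$ over them. Seen along $\theta$, such an $\omega$ is a local average plus contrasts that nearly cancel. For $\theta,\theta'\in\Theta_n$, solve the linear programme
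\begin{equation}\label{lp}
\hL_k(\theta,\theta')=\min_{\omega\in\mathbb R^n}\max\big\{k\|\omega\|_\infty,\ 1+2T_{k,\theta}(\omega),\ 1+2T_{k,\theta'}(\omega)\big\},
\end{equation}
and let $\omega^{k,\theta,\theta'}$ be its minimiser of least Euclidean norm (zero if the value is infinite). Define
\[
\hat r_{k,\theta,\theta'}(x)=\sum_{i=1}^n\omega^{k,\theta,\theta'}_iY_i,\qquad
D_k(\theta)=\max_{\theta'\in\Theta_n}|\hat r^*_{k,\theta}(x)-\hat r_{k,\theta,\theta'}(x)|.
\]
The directions retained at tolerance $t\ge0$ are
\[
\widehat\Theta_k(t)=\Big\{\theta\in\Theta_n: D_k(\theta)\le\min_{\theta'\in\Theta_n}D_k(\theta')+t\Big\}.
\]
This set is never empty. It involves neither the smoothness of $r$, nor the noise level, nor the law of $X$. None of these statistics changes when a direction is rescaled, so the normalisation of the directions used in the assumptions below need not be known.

\section{Asymptotic results}\label{sec:asym}
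\subsection{Presentation and notation}
Section \ref{sec:any} gives an inequality that holds conditionally on the curves, and Section \ref{sec:reg} turns it into rates. We write $Z_n=O_{a.co.}(u_n)$ when $\sum_n\PP(|Z_n|>Cu_n)<\infty$ for some $C$. The accuracy of a direction is measured by
\[
\delta_\theta=\max_{i\le n}|\ip{\theta-\theta_0}{X_i-x}|,
\]
which is $O(\|\theta-\theta_0\|)$ if $X$ is bounded. We also use the observable quantity
\[
\hL_k=\max_{k\le j\le n}\ \max_{\theta,\theta'\in\Theta_n}\max\big\{\hL_j(\theta,\theta'),\ j\|w^{j,\theta}\|_\infty\big\}\in[1,\infty].
\]

\subsection{The case of an arbitrary design}\label{sec:any}
\subsubsection{Assumptions}
\begin{description}
\item[\textit{About the model.}] For some $L,\sigma>0$ and $0<\beta\le1$,
\begin{gather}
|r(u)-r(v)|\le L|u-v|^\beta\quad\text{for all }u,v,\label{H1}\\
\E(|\varepsilon|^j\,|X)\le \tfrac12\, j!\,\sigma^j\quad\text{a.s., for all integers }j\ge2.\label{H2}
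\end{gather}
\item[\textit{About the kernel.}] $K$ is measurable and, for some $C_0\geq 1$,
\begin{equation}\label{H3}
C_0^{-1}1_{(0,1/2)}\le K\le C_01_{[0,1]}.
\end{equation}
\end{description}
Assumption (\ref{H3}) covers the kernels allowed by \citet{nav19}, and also the Epanechnikov kernel. A local form of (\ref{H1}) is treated in Remark \ref{rem:local}. In place of (\ref{H2}), \citet{nav19} state a single moment of order $m\ge2$, but their proof uses moments of all orders. The stated condition is not enough. For $r=0$, a uniform kernel, $k\asymp n^{2/3}$ and symmetric errors with tail $t^{-3}$, L\'evy's inequality shows that the error exceeds $C\sqrt{\log n/k}$ with probability at least of order $k(k\log n)^{-3/2}$, which is not summable.

\subsubsection{The result}
Put
\[
E_k(\theta)=LH_{k,\theta}^\beta+\hL_k\Big\{L(H_{q_k,\theta}+\delta_\theta)^\beta+7\sigma\sqrt{\ell_n/k}\Big\}.
\]
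\begin{proposition}\label{prop}
Assume (\ref{H1})--(\ref{H3}). Given $X_1,\dots,X_n$, with probability at least $1-4n^{-3}$, the following hold for all $k$, all $\theta\in\Theta_n$ and all $t\ge0$.
\begin{itemize}
\item[(a)] With $z=\ell_n\|w^{k,\theta}\|_\infty$,
\[
|\hat r^*_{k,\theta}(x)-r_{\theta_0}(x)|\le L(H_{k,\theta}+\delta_\theta)^\beta+\sigma(\sqrt{8z}+4z).
\]
\item[(b)] If $2E_k(\theta)\le t$, then $\theta\in\widehat\Theta_k(t)$. Moreover,
\[
\sup_{\theta'\in\widehat\Theta_k(t)}|\hat r^*_{k,\theta'}(x)-r_{\theta_0}(x)|\le t+3\min_{\theta'\in\Theta_n}E_k(\theta').
\]
\end{itemize}
\end{proposition}

\begin{remark}
Part (a) is elementary, and for small $H_{k,\theta}+\delta_\theta$ it uses $r$ only near $\ip{\theta_0}{x}$. It already yields Theorem 3.3(b) of \citet{nav19}, without the entropy condition. Indeed, for continuous projections with small-ball function $f$, their assumptions and binomial tail bounds give $a_n\le H_{k,\theta}\le b_n$, $\delta_\theta\le Cb_n$ and $\|w^{k,\theta}\|_\infty\le C/(nf(a_n))$, where $[a_n,b_n]$ is their range of bandwidths. The resulting bound is governed by the worst direction in $\Theta_n$. Part (b) is governed by the best one.
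\end{remark}

\subsection{The case of a regular design}\label{sec:reg}
\subsubsection{Additional assumptions}
Write $U_\theta=\ip{\theta}{X-x}$. The positive constants $B,C_1,C_2$ do not depend on $n$.
\begin{description}
\item[\textit{About the small-ball probability.}] For all $\theta\in\Theta_n$ and $0<h\le B$,
\begin{equation}\label{H4}
h/C_1\le\PP(|U_\theta|\le h)\le C_1h.
\end{equation}
\item[\textit{About pairs of directions.}] There is $\Lambda_n\ge1$ with the following property. For $\theta,\theta'\in\Theta_n$ and a suitable sign, let $V=\pm U_{\theta'}$. Either $V=U_\theta$ a.s., or there are $a>0$ and $\lambda$, with $|\lambda|\le\Lambda_n$ and $a(1+|\lambda|)\le B$, such that
\begin{equation}\label{H5}
\PP\big((U_\theta,V)\in S\big)\ge\frac{\mathrm{Leb}(S)}{C_2\,a}
\quad\text{for all Borel }S\subset\{(u,v):|u|\le B,\ |v-u+\lambda a|\le a\}.
\end{equation}
\end{description}
Assumption (\ref{H4}) is the one behind (\ref{old}). Assumption (\ref{H5}) says that the projected data fill a band of half-width $a$. The curve $x$ projects to the origin, which is $|\lambda|$ half-widths away from the centre line. We call $\Lambda_n$ the \emph{leverage} of $x$. The band may be arbitrarily thin, so the directions need not be separated. No density has to be smooth, and $\theta_0$ need not be identifiable.

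For an example, let $X$ be Gaussian with mean $\mu$ and injective covariance operator $\Gamma$. Put $\|\theta\|_\Gamma^2=\ip{\theta}{\Gamma\theta}$, and suppose that
\begin{equation}\label{G}
\|\theta\|_\Gamma=1\quad\text{and}\quad|\ip{\theta}{x-\mu}|\le B_0\qquad(\theta\in\Theta_n).
\end{equation}
Choose the sign that makes the correlation of $U_\theta$ and $V$ nonnegative, and set
\begin{equation}\label{Glev}
\vartheta=\pm\theta'-\theta,\qquad a=\|\vartheta\|_\Gamma\le\sqrt2,\qquad \lambda=\ip{\vartheta}{x-\mu}/a .
\end{equation}
If $a>0$, then $(V-U_\theta)/a+\lambda$ is standard normal and has correlation $-a/2$ with $U_\theta$. Hence (\ref{H4}) and (\ref{H5}) hold with $B=\sqrt2+2B_0$ and constants depending only on $B_0$. If the Cameron--Martin norm
\[
\|x-\mu\|_{CM}=\sup_{\vartheta\ne0}|\ip{\vartheta}{x-\mu}|/\|\vartheta\|_\Gamma
\]
is finite, one can take $B_0=\Lambda_n=\max\{1,\|x-\mu\|_{CM}\}$ for every $\Theta_n$.

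The same argument, with $a=\|\vartheta\|_\Gamma/200$ and $B=1/50$, covers all log-concave designs when $B_0\le1/200$, including bounded ones. It uses the fact that isotropic log-concave densities in dimension one or two lie between positive absolute constants on the centred ball of radius $1/9$ \citep[Theorem 5.14]{lv07}.

\subsubsection{Main results}
\begin{theorem}\label{main}
Assume (\ref{H1})--(\ref{H5}). Let $k_{1,n}\le k_{2,n}$ satisfy $k_{2,n}/n\to0$ and $k_{1,n}/(\Lambda_n\ell_n)\to\infty$, and let
\[
\min_{\theta\in\Theta_n}\delta_\theta=O_{a.co.}(b_n).
\]
Put $\kappa_n=\log(n/\ell_n)/\log(k_{1,n}/\ell_n)$ and
\[
u_n=\Big(\frac{k_{2,n}}n\Big)^\beta+\kappa_n\Lambda_n\Big\{\sqrt{\frac{\ell_n}{k_{1,n}}}+\Big(\frac{q_{k_{2,n}}}n+b_n\Big)^\beta\Big\}.
\]
\begin{itemize}
\item[(a)] For any sequence $t_n\ge0$,
\[
\sup_{k_{1,n}\le k\le k_{2,n}}\ \sup_{\theta\in\widehat\Theta_k(t_n)}|\hat r^*_{k,\theta}(x)-r_{\theta_0}(x)|=O_{a.co.}(u_n+t_n).
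\]
\item[(b)] There is a constant $C$ such that, if $t_n\ge Cu_n$, then outside events of summable probability every $\theta\in\Theta_n$ with $\delta_\theta\le b_n$ belongs to $\widehat\Theta_k(t_n)$ for all these $k$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Assume (\ref{H1})--(\ref{H5}) with $\Lambda_n=O(1)$. Let $X$ be bounded, $M_n\le n^\alpha$ and $n^{\alpha'}\le k_{1,n}\le k_{2,n}=o(n)$ for some $\alpha,\alpha'>0$. Suppose that \emph{at least one} $\theta\in\Theta_n$ satisfies $\|\theta-\theta_0\|\le Ck_{2,n}/n$. Then
\[
\sup_{k_{1,n}\le k\le k_{2,n}}\ \sup_{\theta\in\widehat\Theta_k(t_n)}|\hat r^*_{k,\theta}(x)-r_{\theta_0}(x)|
=O_{a.co.}\Big(\Big(\frac{k_{2,n}}{n}\Big)^{\beta}+\sqrt{\frac{\log n}{k_{1,n}}}\Big)
\]
for $t_n=0$, and for any $t_n$ at most of the order of this rate.
\end{corollary}

If (\ref{loc}) does hold and $t_n$ is a large multiple of the rate, Theorem \ref{main}(b) shows that no direction is discarded. Corollary \ref{cor} then reduces to (\ref{old}).

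\begin{remark}\label{rem:local}
Suppose that (\ref{H5}) holds with $\lambda=0$ for all pairs. This is so for Gaussian designs with $\|x-\mu\|_{CM}<\infty$, because $(V-U_\theta)/a$ then has bounded mean. In this case it is enough that (\ref{H1}) hold on a fixed neighbourhood of $\ip{\theta_0}{x}$, as in \citet{nav19}. One restricts the close pairs to $\mathcal N_{\lceil\pi n\rceil,\theta}$, for a sufficiently small constant $\pi>0$. Theorem \ref{main} (with $b_n\to0$), Corollary \ref{cor} and Theorem \ref{adapt} below are unchanged; see Section \ref{pf:local}.
\end{remark}

\section{Data-driven selection and optimality}\label{sec:data}
It remains to choose $k$. Pick any $\hat\theta_k\in\widehat\Theta_k(0)$, write $\hat r_k=\hat r^*_{k,\hat\theta_k}(x)$, and let $s_k=24\sigma\hL_k\sqrt{\ell_n/k}$. Following the comparison principle of \citet{lep90}, in the penalised form of \citet{gl11}, define
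\[
G_k=\max_{\ell_n\le j\le k}\big(|\hat r_k-\hat r_j|-2s_j\big)_+,\qquad
\hat k\in\arg\min_{\ell_n\le k\le n}(G_k+2s_k).
\]
This rule needs the noise bound $\sigma$, but not $\beta$, $L$ or $\Lambda_n$.

\begin{theorem}\label{adapt}
Assume (\ref{H1})--(\ref{H5}), and let $h_n=(\Lambda_n^2\ell_n/n)^{1/(2\beta+1)}\to0$. Suppose that $\min_{\theta\in\Theta_n}\delta_\theta=O_{a.co.}(h_n\Lambda_n^{-1/\beta})$, and that
\begin{equation}\label{range}
\log\Lambda_n=o(\log(n/\ell_n))\qquad\text{or}\qquad(1-\gamma)\beta\ge1/2 .
\end{equation}
Then
\[
|\hat r^*_{\hat k,\hat\theta_{\hat k}}(x)-r_{\theta_0}(x)|=O_{a.co.}\Big(\Big(\frac{\Lambda_n^2\log(nM_n)}{n}\Big)^{\beta/(2\beta+1)}\Big).
\]
The constant and the exceptional probabilities are uniform over $\theta_0\in\Theta_n$ and over links and errors satisfying (\ref{H1})--(\ref{H2}).
\end{theorem}

The second alternative in (\ref{range}) allows any leverage. It covers any $\beta>1/2$ if $\gamma$ is small enough, and Lipschitz links if $\gamma=1/2$.

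Neither the logarithm nor the leverage can be removed. In the rest of this section, $\mathcal H$ is infinite-dimensional, $X$ has any given Gaussian law with injective covariance, $x$ is any given curve, and directions satisfy $\|\theta\|_\Gamma=1$. Let $\mathcal P(\Theta)$ be the set of models (\ref{model}) with $\theta_0\in\Theta$ that satisfy (\ref{H1})--(\ref{H2}) with $L=1$ and $\sigma=2$.

\begin{theorem}\label{lower}
Let $M\ge2$ be an integer and $\Lambda\ge1$. Suppose that $\Lambda=1$ or $\|x-\mu\|_{CM}=\infty$. For each $n$ there is a set $\Theta$ of at most $M+1$ directions, satisfying (\ref{G}) with $B_0=1$ and $|\lambda|\le\Lambda$ in (\ref{Glev}), such that every estimator $\tilde r$ obeys
\[
\sup_{\PP\in\mathcal P(\Theta)}\PP\Big(|\tilde r-r_{\theta_0}(x)|\ge\frac1{32}\min\Big\{1,\frac{\Lambda^2\log M}{n}\Big\}^{\beta/(2\beta+1)}\Big)\ge\frac14 .
\]
\end{theorem}

\begin{corollary}\label{dich}
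The following are equivalent.
\begin{itemize}
\item[(a)] $\|x-\mu\|_{CM}<\infty$.
\item[(b)] For every sequence $\Theta_n$ of polynomial size, $r_{\theta_0}(x)$ can be estimated at the rate $(\log n/n)^{\beta/(2\beta+1)}$ in probability, uniformly over $\mathcal P(\Theta_n)$.
\item[(c)] For every sequence $\Theta_n$ with at most three elements, $r_{\theta_0}(x)$ can be estimated consistently, uniformly over $\mathcal P(\Theta_n)$.
\end{itemize}
\end{corollary}

\begin{remark}
Theorems \ref{adapt} and \ref{lower} match up to a constant once $M_n$ is at least a power of $n$. The lower bound applies even to estimators that know $\beta$ and the law of $X$. It concerns the least favourable candidate set of a given size and leverage, and a particular set may be easier.
\end{remark}

\section{Some questions for the future}\label{sec:future}
When $\beta\le1/2$ and the leverage grows polynomially, the term $\Lambda_n(q_k/n)^\beta$ in Theorem \ref{main} can dominate. We do not know the optimal rate in that range when the design is unknown. Our results also say nothing about cross-validation, which is the selector proposed by \citet{nav19}. Finally, the procedure solves one linear programme for each $k$ and each pair of directions. This takes polynomial time in $n$ and $M_n$, but it is heavy for large candidate sets, and we have not studied it numerically.

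\appendix
\section{Appendix: Proofs}
We write $\ell=\ell_n$. The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and on the constants in the assumptions.

\subsection{Some auxiliary results}
\begin{lemma}[Bernstein's inequality; {\citealp[Theorem 2.10]{blm13}}]\label{bern}
Under (\ref{H2}), for $y>0$ and any $\omega\in\mathbb R^n$ depending only on the curves,
\[
\PP\Big(\Big|\sum_i\omega_i\varepsilon_i\Big|>\sigma\|\omega\|_2\sqrt{2y}+\sigma\|\omega\|_\infty y\ \Big|\ X_1,\dots,X_n\Big)\le2e^{-y}.
\]
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1.6]{tro12}}]\label{tropp}
Let $Z_i$ be independent centred $N\times N$ matrices of operator norm at most $2$. If $\|\sum\E Z_iZ_i^\top\|\le\nu$ and $\|\sum\E Z_i^\top Z_i\|\le\nu$, then for $t>0$,
\[
\PP\Big(\Big\|\sum_i Z_i\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\nu+4t/3}\Big).
\]
\end{lemma}

We also use Chernoff's bounds for a binomial variable $S$: $\PP(S\le\E S/2)\le e^{-\E S/8}$, and $\PP(S\ge k)\le e^{-k/6}$ if $\E S\le k/2$.

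\subsection{Proof of Proposition \ref{prop}}
There are at most $2nM_n^2$ vectors $w^{k,\theta}$ and $\omega^{k,\theta,\theta'}$, and they depend only on the curves. Apply Lemma \ref{bern} to each of them with $y=4\ell$. The total exceptional probability is at most $4n^{-3}$, and we work outside that event.

Write $r_i=r_{\theta_0}(X_i)$. For $i\in\mathcal N_{k,\theta}$ we have $|r_i-r_{\theta_0}(x)|\le L(H_{k,\theta}+\delta_\theta)^\beta$. A probability vector $w$ satisfies $\|w\|_2^2\le\|w\|_\infty$, so (a) follows.

For (b) we may assume $\hL_k<\infty$. Let $\omega$ be one of $w^{k,\theta}$, $\omega^{k,\theta,\theta'}$ and $\omega^{k,\theta',\theta}$. Then $\|\omega\|_1\le1+2T_{k,\theta}(\omega)\le\hL_k$ and $\|\omega\|_\infty\le\hL_k/k$, whence $\|\omega\|_2\le\hL_k/\sqrt k$. Since $k\ge\ell$,
\[
\Big|\sum_i\omega_i\varepsilon_i\Big|\le7\sigma\hL_k\sqrt{\ell/k}.
\]
A close pair for $(k,\theta)$ satisfies $|r_i-r_j|\le2L(H_{q_k,\theta}+\delta_\theta)^\beta$. So (\ref{repr}) gives
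\[
\Big|\sum_i\omega_ir_i-r_{\theta_0}(x)\Big|\le LH_{k,\theta}^\beta+\big(1+2T_{k,\theta}(\omega)\big)L(H_{q_k,\theta}+\delta_\theta)^\beta .
\]
It follows that
\[
|\hat r^*_{k,\theta}(x)-r_{\theta_0}(x)|\le E_k(\theta),\qquad
|\hat r_{k,\theta,\theta'}(x)-r_{\theta_0}(x)|\le\min\{E_k(\theta),E_k(\theta')\}.
\]
Hence $D_k(\theta)\le2E_k(\theta)$, which proves the first claim. Let $\theta^*$ minimise $E_k$. For $\theta'\in\widehat\Theta_k(t)$, comparison with $\hat r_{k,\theta',\theta^*}(x)$ gives
\[
|\hat r^*_{k,\theta'}(x)-r_{\theta_0}(x)|\le D_k(\theta')+E_k(\theta^*)\le t+D_k(\theta^*)+E_k(\theta^*)\le t+3E_k(\theta^*).
\]

\subsection{Proof of Theorem \ref{main}}
The main task is to show that the programme (\ref{lp}) has a small value. This takes two lemmas. The first constructs signed weights with prescribed margins in a two-way table, most of whose cells may be empty. It uses the alternating averages of backfitting \citep{bht89}. The way its norms are bounded comes from the analysis of electrical flows on expander graphs \citep{km11}.

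\begin{lemma}\label{table}
Let finitely many points be placed in an $N\times N$ table with matrix of counts $A$. Let $P$ be the matrix with all entries $1/N$. Suppose that, for some $\nu>0$ and $0<\xi\le1/16$, we have $\|A-\nu P\|\le\xi\nu$ and all row and column sums of $A$ lie within $\xi\nu$ of $\nu$. Put $\kappa=1+\log N/\log(1/\xi)$. Then for any probability vectors $p,p'\in\mathbb R^N$ there are real weights $\omega$ on the points, with row totals $p$ and column totals $p'$, such that
\[
\|\omega\|_1\le C\kappa,\qquad\|\omega\|_\infty\le C\kappa(\|p\|_\infty+\|p'\|_\infty)/\nu .
\]
\end{lemma}

\begin{lemma}\label{design}
Under (\ref{H3})--(\ref{H5}) there is a constant $C$ such that, with probability at least $1-Cn^{-2}$,
\begin{align}
H_{k,\theta}&\le Ck/n&&\text{for all }\theta\in\Theta_n\text{ and }C\ell\le k\le n/C,\label{Hbound}\\
\hL_k&\le C\Lambda_n\frac{\log(n/\ell)}{\log(k/\ell)}&&\text{for all }C\Lambda_n\ell\le k\le n.\label{Lbound}
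\end{align}
\end{lemma}

Since $q_{k_{1,n}}/\ell\to\infty$, Lemma \ref{design} gives, for large $n$, all $\theta\in\Theta_n$ and $k_{1,n}\le k\le k_{2,n}$,
\[
E_k(\theta)\le C(k_{2,n}/n)^\beta+C\kappa_n\Lambda_n\big\{\sqrt{\ell/k_{1,n}}+(q_{k_{2,n}}/n+\delta_\theta)^\beta\big\}.
\]
Both parts of the theorem now follow from Proposition \ref{prop}(b).

\subsubsection{Proof of Lemma \ref{table}}
Equal weights of total mass one are at most $2/(N\nu)$ each. Their margins $\bar p,\bar p'$ have entries at most $2/N$. By linearity and symmetry, it is enough to find weights with row totals $b=p-\bar p$ and zero column totals. The vector $b$ has sum zero, $\|b\|_1\le2$ and $\|b\|_\infty\le2\|p\|_\infty$.

Let $\omega^{(0)}$ spread $b^{(0)}=b$ evenly within each row, and let $b^{(1)}$ be its column totals. Let $\omega^{(1)}$ spread $b^{(1)}$ evenly within each column, let $b^{(2)}$ be its row totals, and so on. Each $\omega^{(j+1)}$ is obtained from $\omega^{(j)}$ by averaging, so neither $\|\omega^{(j)}\|_1$ nor $\|\omega^{(j)}\|_\infty$ increases with $j$.

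Let $R$ be the diagonal matrix of row sums of $A$. As $Pb=0$,
\[
b^{(1)}=A^\top R^{-1}b=(A-\nu P)^\top R^{-1}b+P(\nu R^{-1}-I)b .
\]
Thus $\|b^{(1)}\|_2\le4\xi\|b\|_2\le\xi^{1/2}\|b\|_2$. Every $b^{(j)}$ has sum zero, so the same contraction holds at each step. With $\rho_j=\min\{1,\sqrt N\xi^{j/2}\}$ we obtain
\[
\|\omega^{(j)}\|_1\le\rho_j\|b\|_1,\qquad\|\omega^{(j)}\|_\infty\le2\rho_j\|b\|_\infty/\nu,\qquad\sum_{j\ge0}\rho_j\le3\kappa .
\]
Take $\sum_{j\ge0}(-1)^j\omega^{(j)}$. The terms $2j$ and $2j+1$ have opposite column totals, and the terms $2j+1$ and $2j+2$ have opposite row totals. So the margins are $b$ and $0$, as required.

\subsubsection{Proof of Lemma \ref{design}}
Each event discarded below has probability at most $Cne^{-9\ell}$, and there are at most $Cn^2M_n^2$ of them. Their total probability is therefore at most $Cn^{-2}$.

\medskip\noindent\textit{Step 1: one direction.}
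Let $c_1=\min\{B,1/(2C_1)\}$. By (\ref{H4}) and Chernoff's bounds we may assume the following for all $\theta$ and all $C\ell\le k\le n$:
\begin{itemize}
\item $H_{k,\theta}>c_1k/n$;
\item at least $ck$ observations satisfy $0<|U_\theta|\le c_1k/(2n)$;
\item $H_{k,\theta}\le2C_1k/n$, provided that $2C_1k/n\le B$.
\end{itemize}
This gives (\ref{Hbound}) and, by (\ref{H3}), $k\|w^{k,\theta}\|_\infty\le C$. The right side of (\ref{Lbound}) decreases in $k$. So it remains to bound $\hL_k(\theta,\theta')$ for a fixed pair and a fixed $k\ge C_*\Lambda_n\ell$, where $C_*$ is a large constant.

Write $U=U_\theta$, $h=c_1k/n$ and $\eta=c_1q_k/n\le h$. Since $q_k\ge C_*^\gamma\ell$, the bounds above apply to $q_k$ too. So an observation with $|U|\le h$ belongs to $\mathcal N_{k,\theta}$, and two observations whose values of $U$ differ by at most $\eta$ are close for $(k,\theta)$. The same holds for $V$ and $\theta'$.

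\medskip\noindent\textit{Step 2: overlapping neighbourhoods.}
If $V=U$ a.s., equal weights on $\mathcal N_{k,\theta}$ give $\hL_k(\theta,\theta')=1$. Otherwise (\ref{H5}) applies. Changing the signs of both $U$ and $V$ if necessary, assume $\lambda\ge0$.

Suppose that $(1+\lambda)a\le h/2$. The part of the band with $|u|\le h/2$ lies in $[-h,h]^2$ and has probability at least $2h/C_2$. By Chernoff's bound it contains at least $ck$ observations. Equal weights on these give $\hL_k(\theta,\theta')\le C$. From now on we may therefore assume that
\begin{equation}\label{alarge}
a\ge h/(4\Lambda_n).
\end{equation}

\medskip\noindent\textit{Step 3: a chain of tables along the band.}
Put $\widetilde V=V+\lambda a$ and $J=\max\{1,\lceil2\lambda\rceil\}$. Define the intervals
\[
I_j=\big[\,j\lambda a/J,\ j\lambda a/J+a/2\,\big),\qquad0\le j\le J.
\]
In the $(U,\widetilde V)$ plane consider the squares $Q_j^+=I_j\times I_j$ for $0\le j\le J$, and $Q_j^-=I_j\times I_{j-1}$ for $1\le j\le J$. They lie in the band $\{|u|\le B,\ |\tilde v-u|\le a\}$, because $\lambda a/J\le a/2$. There are at most $C\Lambda_n\le Cn$ of them. No point lies in more than four, since $\lambda a/J\ge a/4$ when $J>1$.

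Cut each $I_j$ into $N=\lceil a/(2\eta)\rceil$ bins of equal length $\eta'$. Then $\min\{a,\eta\}/2\le\eta'\le\eta$. Each square $Q$ becomes an $N\times N$ table, with rows indexed by the bins of $U$.

By (\ref{H5}), the measure $(C_2a)^{-1}\mathrm{Leb}|_Q$ has a density at most one with respect to the law of $(U,\widetilde V)$. Mark each observation independently, with probability equal to that density. The marks serve only to prove that suitable weights exist. Let $A_i$ be the indicator matrix of the cell of observation $i$ if it is marked, and zero otherwise. Then $A=\sum_iA_i$ satisfies
\[
\E A=\nu P,\qquad\sum_i\E A_iA_i^\top=\sum_i\E A_i^\top A_i=\nu I,\qquad
\nu=\frac{n\eta'}{2C_2}\ge c\min\Big\{\frac{k}{\Lambda_n},q_k\Big\},
\]
where the last inequality uses (\ref{alarge}). Let $\xi=6\sqrt{\ell/\nu}$, which is at most $1/16$ if $C_*$ is large. Apply Lemma \ref{tropp} with $t=\xi\nu$ to $A_i-\E A_i$, and its scalar case to each row and column sum. The hypotheses of Lemma \ref{table} then fail with probability at most $6Ne^{-9\ell}$.

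If $N=1$, then $\kappa=1$. If $N>1$, then $\nu\ge cq_k$ and $N\le B/\eta$. For large $C_*$ this gives $1/\xi\ge(k/\ell)^{\gamma/4}$ and $N\le n/\ell$. In both cases,
\begin{equation}\label{kap}
\kappa\le C\log(n/\ell)/\log(k/\ell).
\end{equation}

\medskip\noindent\textit{Step 4: the weights.}
Let $p^0$ be uniform on the first $N_0=\min\{N,\lfloor h/\eta'\rfloor\}$ bins. These bins have total length between $\min\{a,h\}/2$ and $h$. By (\ref{alarge}), $N_0\nu\ge ck/\Lambda_n$.

Use Lemma \ref{table} to put weights $\omega_j^\pm$ on the marked observations of $Q_j^\pm$. Take the row totals of $\omega_0^+$ and the column totals of $\omega_J^+$ equal to $p^0$. Take all other margins uniform on the $N$ bins. Set
\[
\omega=\omega_0^++\sum_{j=1}^J(\omega_j^+-\omega_j^-)=\omega_J^++\sum_{j=1}^J(\omega_{j-1}^+-\omega_j^-).
\]
Since at most four squares overlap, $\|\omega\|_\infty\le C\kappa/(N_0\nu)\le C\kappa\Lambda_n/k$.

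In the first expression, $\omega_j^+-\omega_j^-$ has total zero on each $U$-bin of $I_j$. Let $p$ be obtained by averaging $\omega_0^+$ within rows. It is a probability vector supported on observations with $0\le U\le h$, and hence on $\mathcal N_{k,\theta}$. The vector $\omega_0^+-p$ has total zero on each $U$-bin of $I_0$. A vector $z$ of total zero that is supported in one bin equals $\sum_iz_i(\mathbf e_i-\mathbf e_{i_0})$ for any $i_0$ in that bin, and all these pairs are close. Therefore
\[
T_{k,\theta}(\omega)\le\|p\|_1+\sum_{j,\pm}\|\omega_j^\pm\|_1\le C\kappa\Lambda_n .
\]
The second expression gives the same bound for $T_{k,\theta'}(\omega)$. Indeed, $\omega_{j-1}^+-\omega_j^-$ has total zero on each $\widetilde V$-bin of $I_{j-1}$, and $0\le V\le h$ on the first $N_0$ bins of $I_J$. Together with (\ref{kap}), this proves (\ref{Lbound}).

\subsection{Proof of Corollary \ref{cor}}
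Here $\ell\asymp\log n$ and $\kappa_n=O(1)$. By the Cauchy--Schwarz inequality we may take $b_n=Ck_{2,n}/n$. Since $q_k\le k$, Theorem \ref{main}(a) gives the result.

\subsection{Proof of Theorem \ref{adapt}}
Work on the events of Proposition \ref{prop} and Lemma \ref{design}, and on the event that some $\theta^*\in\Theta_n$ has $\delta_{\theta^*}^\beta\le Ch_n^\beta/\Lambda_n$. Suppose first that $k$ satisfies
\begin{equation}\label{dagger}
L(H_{q_k,\theta^*}+\delta_{\theta^*})^\beta\le\sigma\sqrt{\ell/k}.
\end{equation}
Then so does every $j\le k$. With $\Delta=3LH_{k,\theta^*}^\beta$, Proposition \ref{prop}(b) gives
\[
|\hat r_j-r_{\theta_0}(x)|\le\Delta+s_j\qquad(\ell\le j\le k).
\]
As $s_j$ is nonincreasing, $G_k\le2\Delta$. Hence $G_{\hat k}+2s_{\hat k}\le2\Delta+2s_k$. If $\hat k\le k$, the error of $\hat r_{\hat k}$ is at most $\Delta+s_{\hat k}\le2\Delta+s_k$. If $\hat k>k$, then $|\hat r_{\hat k}-\hat r_k|\le G_{\hat k}+2s_k\le2\Delta+4s_k$. In both cases,
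\begin{equation}\label{oracle}
|\hat r_{\hat k}-r_{\theta_0}(x)|\le9LH_{k,\theta^*}^\beta+5s_k .
\end{equation}

Now put $k^\circ=nh_n$, so that
\[
\sqrt{\ell/k^\circ}=h_n^\beta/\Lambda_n\le(\ell/n)^{\beta/(2\beta+1)}.
\]
Under either alternative in (\ref{range}), it follows that $\Lambda_n(\ell/k^\circ)^{(1-\gamma)\beta}\le1$ for large $n$. Take $k=\lceil c_2k^\circ\rceil$, with a constant $0<c_2<1/2$. Then $k/(\Lambda_n\ell)\to\infty$, $k/n\to0$, and $\log(n/\ell)/\log(k/\ell)$ is bounded. For large $n$, Lemma \ref{design} gives
\[
\hL_k\le C\Lambda_n,\qquad H_{k,\theta^*}\le Ch_n,\qquad
H_{q_k,\theta^*}^\beta\le Ch_n^\beta(\ell/k^\circ)^{(1-\gamma)\beta}\le Ch_n^\beta/\Lambda_n .
\]
The left side of (\ref{dagger}) is thus at most $C\sqrt{\ell/k^\circ}$, with $C$ independent of $c_2$. So (\ref{dagger}) holds if $c_2$ is small, and the right side of (\ref{oracle}) is $O(h_n^\beta)$. If $\theta_0\in\Theta_n$, take $\theta^*=\theta_0$. No constant then depends on the particular model.

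\subsection{Proof of Remark \ref{rem:local}}\label{pf:local}
When $\lambda=0$, assumption (\ref{H5}) remains true with $a$ replaced by $\min\{a,c_1\pi\}$ and with a larger $C_2$. The constant $c_1$ does not depend on $C_2$. The close pairs used in the proof of Lemma \ref{design} then involve only observations with $|U|,|V|\le c_1\pi$. By Step 1 these are among the $\lceil\pi n\rceil$ nearest neighbours in both directions, so that lemma still holds.

The proofs of Theorems \ref{main} and \ref{adapt} use the bias bounds only for $k=o(n)$ and for directions with $\delta_\theta=o(1)$. By (\ref{Hbound}), they evaluate $r$ only within distance $C\pi+o(1)$ of $\ip{\theta_0}{x}$, where $C=2C_1$.

\subsection{Proof of Theorem \ref{lower}}
We test one model against a mixture of $M$ others, a standard device \citep[Chapter 2]{tsy09}. Put
\[
h=\tfrac12\min\{1,\Lambda^2\log M/n\}^{1/(2\beta+1)},\qquad g(u)=\tfrac14h^\beta(1-|u|/h)_+,\qquad z(\eta)=\ip{\eta}{x-\mu}.
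\]
Orthogonality will refer to $\|\cdot\|_\Gamma$. For orthonormal $\eta_0,\dots,\eta_M$, the variables $Z_j=\ip{\eta_j}{X-\mu}$ are independent and standard normal. We construct regression functions $m_0,\dots,m_M$, and write $\Delta_j=m_j(X)-m_0(X)$.

\medskip\noindent\textit{The case $\Lambda=1$.}
Choose $\eta_0,\dots,\eta_M$ in the kernel of $z$, and let $\Theta$ consist of them. All values of $\lambda$ are zero. Put $m_j(X)=g(Z_j)$ for $j\ge1$, and let $m_0$ be the constant $\E g(Z_1)\le h^\beta/8$. Then $m_j(x)=h^\beta/4$ and $\E\Delta_j^2\le h^{2\beta+1}/4$.

\medskip\noindent\textit{The case $\|x-\mu\|_{CM}=\infty$.}
The form $z$ is unbounded on the unit sphere and vanishes somewhere on it. So some unit vector $\zeta$ has $z(\zeta)=\Lambda\sqrt M$. Complete $\zeta$ to an orthonormal family with $M$ vectors from the kernel of $z$, and call one of these $\eta_0$. In the span of $\zeta$ and the other $M-1$ vectors, choose an orthonormal basis $\eta_1,\dots,\eta_M$ whose inner products with $\zeta$ all equal $M^{-1/2}$. Then $z(\eta_j)=\Lambda$ for $j\ge1$.

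Let $a=h/\Lambda\le1/2$, $b=\sqrt{1-a^2}$ and
\[
\Theta=\{\eta_0\}\cup\{b\eta_0+a\eta_j:1\le j\le M\}.
\]
On $\Theta$ the form $z$ equals $0$ at $\eta_0$ and $h$ elsewhere. All correlations are positive, and $\eta_0$ is at distance at least $a$ from the other directions. So (\ref{G}) holds with $B_0=1$, and $|\lambda|\le\Lambda$.

Let $f(u)=g(u-h)-g(u+h)$, which is odd. Put
\[
m_j(X)=f(bZ_0+aZ_j)\quad(j\ge1),\qquad m_0(X)=f_0(Z_0),\qquad f_0(u)=\E f(bu+aZ_1).
\]
Then $m_0(x)=0$ and $m_j(x)=h^\beta/4$. Given $Z_j$, the difference $f(bZ_0+aZ_j)-f(bZ_0)$ is at most $h^{\beta-1}a|Z_j|/4$ in absolute value. It vanishes unless $bZ_0$ lies in a set of length at most $8h$, and the density of $bZ_0$ is at most $1/2$. Since $m_0(X)=\E(m_j(X)|Z_0)$,
\[
\E\Delta_j^2\le\E\{f(bZ_0+aZ_j)-f(bZ_0)\}^2\le\frac{h^{2\beta+1}}{4\Lambda^2}.
\]

\medskip\noindent\textit{Conclusion in both cases.}
Each $m_j$ is a single-index function with index in $\Theta$. It is bounded by $1/4$, and its link satisfies (\ref{H1}) with $L=1$. Let $\PP_j$ be the law of the sample when $Y\in\{-1,1\}$ has conditional mean $m_j(X)$. Then $|\varepsilon|\le2$, so (\ref{H2}) holds with $\sigma=2$. Summing over the two values of $Y$ gives
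\[
\E_0\Big(\frac{d\PP_j}{d\PP_0}\frac{d\PP_{j'}}{d\PP_0}\Big)=\Big(1+\E\frac{\Delta_j\Delta_{j'}}{1-m_0(X)^2}\Big)^n .
\]
Given $Z_0$, the $\Delta_j$ are independent and centred, so this equals $1$ for $j\ne j'$. For $j=j'$ it is at most $\exp(2n\E\Delta_j^2)\le M$. Hence the $\chi^2$ divergence of $M^{-1}\sum_{j\ge1}\PP_j$ from $\PP_0$ is at most $1$, and their total variation distance is at most $1/2$.

Any test between them thus errs with probability at least $1/4$ under some $\PP_j$, $0\le j\le M$. The targets $m_j(x)$, $j\ge1$, coincide and exceed $m_0(x)$ by at least $h^\beta/8$. Thresholding $\tilde r$ at the midpoint shows that its error is at least $h^\beta/16$ with probability at least $1/4$ under one of these laws. This implies the stated bound.

\subsection{Proof of Corollary \ref{dich}}
Under (a), assumptions (\ref{H4}) and (\ref{H5}) hold with bounded leverage for every $\Theta_n$. Theorem \ref{adapt} then gives (b), which implies (c). If (a) fails, Theorem \ref{lower} with $M=2$ and $\Lambda^2=2n$ contradicts (c).

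\end{document}
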